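# A low-degree hard phase in attention-indexed models with many narrow layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes-optimal message passing for an attention-indexed model with $L>1$ layers must denoise $L$ independent $d\times d$ matrices in Gaussian noise that is correlated across layers. Boncoraglio, Troiani, Erba and Zdeborová left this problem open and suggested low-degree polynomials as a substitute for the exact denoiser. We show that the substitute can fail almost completely, even for their Wishart prior. For every $\varepsilon>0$ we find a large constant $L$, a small constant width ratio, a positive-definite noise covariance and $c>0$ with the following property. As $d\to\infty$ the Bayes error is at most $\varepsilon$, while every polynomial estimator of degree at most $cd$ has error at least $1-\varepsilon$. Guessing the prior mean has error $1$. The same gap holds for the excess test error of an attention-indexed model with linear output and correlated label noise. The construction does not cover small $L$ or softmax outputs.

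## 1 Introduction

A single rotationally invariant matrix in Gaussian noise is optimally denoised by shrinking the eigenvalues of the observation [2, 3]. Polynomials of large constant degree come arbitrarily close to this estimator [4]. Inserting it into approximate message passing (AMP) gives the algorithms used for quadratic networks [5] and single attention layers [1] of extensive width.

**The multi-layer denoising problem.** In the attention-indexed model (AIM) of [1], labels depend on the tokens through $L$ bilinear forms, one per layer, with independent weights $S_1,\dots,S_L$. Both the replica formula and the AMP algorithm of [1] require the solution of
$$Y_\ell=S_\ell+\sum_{m=1}^L(\Delta^{1/2})_{\ell m}\,\Xi_m,\qquad \Xi_m\ \text{i.i.d. GOE}(d).\tag{1}$$
For non-diagonal $\Delta$ the authors list this as an open problem and propose polynomial denoisers in the style of [4]. We ask whether that route can reach the Bayes error in general.

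**Our contributions.** It cannot. We arrange i.i.d. Wishart matrices of rank $\rho d$ in a table with $B$ rows and $K$ columns, and reveal the row sums and column sums. Take $K$ large, then $\rho$ small, with $BK\rho^2$ slightly below $1$. We prove:

- Polynomials of degree at most $cd$ recover almost nothing, even from the exact sums. This bound holds at every finite $d$ (Theorem 3.1).
- The Bayes estimator recovers almost everything as $d\to\infty$, even from slightly noisy sums (Theorem 3.2).

This gives an essentially maximal gap for (1) with a suitable $\Delta\succ0$ (Corollary 3.3), and for two AIMs with linear output (Corollary 4.1). The gap is not caused by the prior alone, since for diagonal $\Delta$ each layer is solved by shrinkage.

**Further related work.** Recent papers study the training dynamics of AIMs [6] and single-matrix denoising in non-Gaussian noise [7]. The closest results we know come from free probability. OpenAI [8] separated microstates and non-microstates free entropy. Jekel [9] showed, for a variant of that example, that the classical Fisher information of the noisy matrices exceeds the free one. By Tweedie's formula, the Bayes denoiser then beats every fixed noncommutative polynomial. Those examples plant a commutation relation among the signal matrices. Ours are independent and Wishart, the errors are $\varepsilon$ and $1-\varepsilon$, and the degree grows linearly in $d$.

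We use the low-degree estimation framework of Schramm and Wein [10] and the dual-certificate viewpoint of Sohn and Wein [11]. Lower bounds of degree $o(d)$ are known for rank-one estimation [12]. Such bounds are the customary evidence for computational hardness, though they do not exclude all efficient algorithms [13]. Our certificate combines Hoeffding's U-statistics [14] and classical dilation theory [15, 16] with a construction from resolvent identities, which we believe is new.

## 2 Setting

Fix integers $B,K$ and a rational $\rho>0$. Put $L=BK$ and write a layer index as $\ell=(b,k)\in[B]\times[K]$. The dimension $d$ ranges over values for which $r=\rho d$ is an integer. As in [1],
$$S_\ell=\frac{W_\ell W_\ell^\top}{\sqrt{rd}},$$
where the $W_\ell\in\mathbb R^{d\times r}$ are independent with i.i.d. $\mathcal N(0,1)$ entries. A GOE$(d)$ matrix has entry variances $(1+\delta_{ij})/d$. The error of an estimator is
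$$\mathcal E(\hat S)=\frac1{Ld}\,\mathbb E\sum_\ell\|\hat S_\ell-S_\ell\|_F^2 .$$
The prior mean $\sqrt\rho\,I$ has error $1+1/d$. The *Bayes error* is that of the posterior mean. An estimator has *degree at most $D$* if each of its entries is a polynomial of degree at most $D$ in the entries of the data. Its coefficients are arbitrary and may depend on $d$ and on independent randomness.

The *margins* are the row sums $\sum_kS_{bk}$ and the column sums $\sum_bS_{bk}$. Knowing them is equivalent to knowing $\Pi S$, where $\Pi$ is the orthogonal projection of $\mathbb R^{B\times K}$ onto arrays of the form $p_b+q_k$. Finally, set
$$t=BK\rho^2,\qquad \Delta_\eta=\eta^2\,\Pi+\eta^{-2}(I-\Pi).$$

## 3 Statistical and computational limits for Wishart tables

Our first result bounds what polynomials can extract from the exact margins together with a weak view of every layer.

**Theorem 3.1 (Polynomials of linear degree fail).** *Let $0<s\le1/200$ and $K\ge K_0(s)$. Suppose $\rho\le\rho_0(s,K)$ and $t\ge1-s/2$. Then there are $c,\kappa>0$, independent of $d$, such that the following holds for every $d$. Let the data be the exact margins and the matrices $V_\ell=\kappa S_\ell+Z_\ell$, with independent $Z_\ell\sim\mathrm{GOE}(d)$. Every estimator of degree at most $cd$ has error at least $1-5s^2$.*

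The proof is in Appendix B. Our second result shows that for $t<1$ the margins nevertheless determine the table approximately, in a way that tolerates noise.

**Theorem 3.2 (The Bayes estimator succeeds).** *Let $K\ge3$, $t_0<1$ and $\varepsilon>0$. Suppose $\rho\le\rho_1(K,t_0,\varepsilon)$ and $1/2\le t\le t_0$. Then there is $\nu>0$, independent of $d$, with the following property. If the data allow $\Pi S$ to be estimated with error at most $\nu$ for all large $d$, then the Bayes error for $S$ has limit superior at most $\varepsilon$.*

The proof is in Appendix C.

The following heuristic, which the proofs do not use, explains why the two ranges of $t$ overlap. A row sum determines $(W_{b1},\dots,W_{bK})$ up to a rotation, leaving $\binom K2r^2$ relevant unknowns per row. The column sums supply about $(K-1)d^2/2$ equations, so $t$ is the ratio of unknowns to equations.

Now restrict a column sum to the range of a row sum. One sees a rank-$r$ spike of size about $1$ in nearly semicircular noise of variance $t$. Thus $t=1$ is also the spectral detection threshold. Just below it the system is overdetermined, while spectral methods have barely started to work. A similar coincidence of thresholds occurs in complex phase retrieval with unitary sensing [17].

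**Corollary 3.3 (A hard phase for multi-layer denoising).** *For every $\varepsilon>0$ there are $B,K,\rho$ and $c>0$ such that, for every small enough fixed $\eta>0$, problem (1) with $\Delta=\Delta_\eta$ has two properties. Its Bayes error has limit superior at most $\varepsilon$. Every estimator of degree at most $cd$ has error at least $1-\varepsilon$.*

As $d\to\infty$, the lower bound extends to any fixed composition of sums, products and continuous spectral functions of the $Y_\ell$. Such maps are uniform limits of polynomials on tuples of bounded operator norm.

## 4 Results for attention-indexed models

Each sample has independent standard Gaussian tokens. We use only the attention indices of the first two tokens, $h^{(\ell)}=\mathbf x_1^\top S_\ell\,\mathbf x_2/\sqrt d$, collected in $h\in\mathbb R^L$. We consider two linear outputs:

- the *margin output*, which lists the $B+K$ margins of $h$, padded with zeros to a square matrix if desired;
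- the *noisy output* $y=h+\Delta_\eta^{1/2}g$, with $g\sim\mathcal N(0,I_L)$.

The second is a stochastic output channel, as allowed in [1, App. C]. For it, the excess test error of a predictor is $L^{-1}\mathbb E|\hat y-h_{\rm new}|^2$. Below, degree refers to the training labels only. The dependence on training and test tokens is unrestricted.

**Corollary 4.1 (Learning gaps).** *Fix $\varepsilon>0$ and take $B,K,\rho,c$ from Corollary 3.3.*

*(a) For the margin output, the Bayes estimation error with $n\ge d(d+1)/2$ samples has limit superior at most $\varepsilon$. For every $n$, every estimator of degree at most $cd$ has estimation error at least $1-\varepsilon$.*

*(b) For the noisy output, let $n=\lceil\alpha d^2\rceil$, where $\alpha$ exceeds an absolute constant, and fix $\eta$ small enough in terms of $\alpha$ and $\varepsilon$. The Bayes excess test error has limit superior at most $\varepsilon$. For predictors of degree at most $cd$, its limit inferior is at least $1-\varepsilon$.*

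Both corollaries are proved in Appendix D. They show that a general optimality theorem for polynomial denoisers in AIMs must restrict the depth, the width or the output. We have not optimized the constants, and $L$ is very large. We do not settle small $L$, the deep softmax output, or degrees above $cd$.

## References

[1] F. Boncoraglio, E. Troiani, V. Erba, L. Zdeborová. Bayes optimal learning of attention-indexed models. arXiv:2506.01582.

[2] J. Bun, R. Allez, J.-P. Bouchaud, M. Potters. Rotational invariant estimator for general noisy matrices. IEEE Trans. Inf. Theory, 2016.

[3] A. Maillard, F. Krzakala, M. Mézard, L. Zdeborová. Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising. J. Stat. Mech., 2022.

[4] G. Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. arXiv:2402.16719.

[5] A. Maillard, E. Troiani, S. Martin, F. Krzakala, L. Zdeborová. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. arXiv:2408.03733.

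[6] Y. Xu, M. Sagitova, L. Zdeborová, F. Krzakala. High-dimensional learning dynamics of attention-indexed models. arXiv:2609.03858.

[7] Y. Yun, R. Dudeja. Denoising rotationally invariant matrices beyond Gaussian noise. arXiv:2612.43216.

[8] OpenAI. A finite-entropy separation of microstates and nonmicrostates free entropy. Preprint, github.com/openai/math, 2026.

[9] D. Jekel. On counterexamples to the unification of free entropy. arXiv:2610.27243.

[10] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. arXiv:2008.02269.

[11] Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

[12] D. Fu, C. Jones, Y. Sohn, A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[13] A. S. Wein. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748.

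[14] W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.

[15] B. Sz.-Nagy. Sur les contractions de l'espace de Hilbert. Acta Sci. Math. Szeged, 1953.

[16] G. Popescu. Isometric dilations for infinite sequences of noncommuting operators. Trans. AMS, 1989.

[17] A. Maillard, B. Loureiro, F. Krzakala, L. Zdeborová. Phase retrieval in high dimensions: statistical and computational phase transitions. NeurIPS, 2020.

[18] F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. IMRN, 2011. arXiv:0907.2858.

[19] R. T. Powers, E. Størmer. Free states of the canonical anticommutation relations. Comm. Math. Phys., 1970.

[20] K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. IMRN, 2018.

## A Notations and standard facts

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. A bar denotes the average over $k\in[K]$.

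**Word spaces.** Give each letter of a finite alphabet a positive weight. Declare distinct words orthogonal, and let the norm of a word be the product of its weights. This defines a Hilbert norm $\|F\|_2$ on noncommutative polynomials. We identify $F$ with left multiplication by $F$ on the completion. Each letter, divided by its weight, is an isometry, and distinct letters have orthogonal ranges. Consequently:

- **(W1)** For $m$ distinct letters $z_i$ of weight $\sigma$, $\|\sum_iz_iX_i\|\le\sigma\sqrt m\max_i\|X_i\|$.
- **(W2)** If no word of $F$ is a proper prefix of another, then $\|F\|=\|F\|_2$.
- **(W3)** $\|F\|_2\le\|F\|\le\sqrt{1+\deg F}\,\|F\|_2$, by applying (W2) to each homogeneous part.

**Cited facts.**

- **(F1)** *Gaussian isoperimetry.* Let $X$ be standard Gaussian, $\mathbb P(X\in\mathcal C)\ge3/4$, and let $\Psi\ge0$ be $\Lambda$-Lipschitz on $\mathcal C$. Then $\mathbb P\big(X\in\mathcal C,\ \Psi>2(\mathbb E\Psi^2)^{1/2}+\Lambda u\big)\le e^{-u^2/2}$. Also, the norm of an $a\times b$ standard Gaussian matrix has mean at most $\sqrt a+\sqrt b$ and sub-Gaussian fluctuations of order one.
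- **(F2)** [15] If $\|P\|\le R$, there is a unitary $U$ on a larger space such that $P^j$ is the compression of $(RU)^j$ for all $j\ge0$.
- **(F3)** [18, Prop. 11] Partition the columns of a Haar matrix in $SO(m)$ into blocks. If $f_k\ge0$ depends only on block $k$, then $\mathbb E\prod_kf_k\le\prod_k(\mathbb Ef_k^2)^{1/2}$.
- **(F4)** [19] For $A,A'\succeq0$, $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_1$.
- **(F5)** [20] Let $z_1,\dots,z_n\in\mathbb R^m$ be i.i.d., centered and isotropic, with $n\ge2m$ and $\mathbb E\langle z_i,u\rangle^4\le9$ for unit $u$. For an absolute constant $C$, with probability at least $1-1/m$,
$$\Big\|\frac1n\sum_iz_iz_i^\top-I\Big\|\le C\Big(\frac{\max_i|z_i|^2}n+\sqrt{\frac mn}\,\log^4\frac nm\Big).$$

## B Proof of the lower bound

We construct a random matrix of small norm that has the same correlation as $S_\ell-\sqrt\rho I$ with every low-degree polynomial of the data. Under exponential tilts by the data, the means of the $S_\ell$ are resolvents. We first use resolvent identities to rewrite one such mean as a polynomial with small coefficients. We then estimate that polynomial without bias.

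Throughout, $\sigma^2=1+s$.

### B.1 A small representative of a resolvent

Take letters $a_1,\dots,a_K$ of weight $1$ and $v_1,\dots,v_K$ of weight $\sigma$. Call a tuple of square matrices $(a,v)$ *admissible* if
$$a_k-a_j=\sqrt K\,a_k(v_k-v_j)a_j\qquad\text{for all }j,k.\tag{2}$$
Write $F\equiv G$ if $F=G$ on all admissible tuples. Transposition preserves admissibility, so reversing all words preserves $\equiv$.

A family $(A_k)$ is a *representative* if $A_k\equiv a_k$, every word has the alternating form $a\,v\,a\cdots v\,a$, and permuting the indices of the letters permutes the $A_k$ accordingly.

**Lemma B.1.** *For all large $K$ there is a representative with $\|A_k\|_2\le2s$.*

*Proof.* Limits in this proof are as $K\to\infty$. Call $e$ *attainable* if there are representatives, of degree bounded in $K$, such that
$$R=K^{-1/2}\sum_jv_jA_j\quad\text{satisfies}\quad\|R\|\le e+o(1).$$
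The choice $A_k=a_k$ shows that $\sigma$ is attainable. We show how to improve an attainable $e$. Since $\|R\|_2=\sigma\|A_k\|_2$, (W3) shows that $A_k$, $R$ and their reversals have bounded operator norms.

*The new representative.* Put $u=K^{-1/2}\sum_ja_j$ and $P_k=v_ku-R$. Let $\tilde P_k$ be the reversal of $P_k$. Averaging (2) over $j$ and reversing gives
$$a_kP_k\equiv a_k-K^{-1/2}u\equiv\tilde P_ka_k .$$
Let $\theta=1/(\sigma^2+e^2)$, fix an integer $J$, and define
$$\phi(z)=c_J\sum_{j=0}^J(\theta z)^j,\qquad\psi(z)=\frac{1-\phi(z)}{1-z},\qquad\beta=\frac{c_J^2}{1-\theta},$$
with $c_J$ chosen so that $\phi(1)=1$. Then $\psi$ is a polynomial, and $\beta\to1-\theta$ as $J\to\infty$. We have $a_k\equiv a_k\phi(P_k)+K^{-1/2}u\psi(P_k)$, and the reversed identity. Hence
$$A_k'=\phi(\tilde P_k)\,a_k\,\phi(P_k)+K^{-1/2}\big[\psi(\tilde P_k)\,u\,\phi(P_k)+u\,\psi(P_k)\big]$$
is a representative of bounded degree. Its second term has operator norm $o(1)$.

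*The right factor.* The operator $u$ is an isometry and $v_k^*R=\sigma^2K^{-1/2}A_k$. So $\|P_k\|^2\le1/\theta+o(1)$. By (F2),
$$\phi(P_k)^*\phi(P_k)\preceq b_0+\sum_{j=1}^Jb_j\big(P_k^j+P_k^{*j}\big)+o(1),\qquad b_j=c_J^2\theta^j\sum_{i=0}^{J-j}\theta^i\le\beta\theta^j.\tag{3}$$
As $P_k$ has no constant term, evaluating (3) at the empty word gives
$$\|\phi(\tilde P_k)\|_2^2=\|\phi(P_k)\|_2^2\le\beta+o(1).\tag{4}$$
Next, $P_k^j-(-R)^j=\sum_{i<j}(-R)^iv_ku\,P_k^{j-1-i}$. By (W1), its average over $k$ has norm $O(K^{-1/2})$. Since $\theta e\le1/2$, averaging (3) gives
$$\Big\|\frac1K\sum_k\phi(P_k)^*\phi(P_k)\Big\|\le\beta\,\frac{1+\theta e}{1-\theta e}+o(1)\le3\beta+o(1).\tag{5}$$

*The left factor.* Setting $a_k=0$ in a permutation-invariant polynomial $F$ changes it by at most $\sqrt{\deg F/K}\,\|F\|_2$ in $\|\cdot\|_2$, because a word contains at most $\deg F$ letters. Apply this to $u$ and to the reversal of $R$. By (W3), the polynomial $G_k=\phi(\tilde P_k)|_{a_k=0}$ is within $o(1)$ of $\phi(\tilde P_k)$ in operator norm. Every word of $G_ka_k$ ends at its first $a_k$, so (W2) and (4) give
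$$\|\phi(\tilde P_k)a_k\|^2\le\beta+o(1).\tag{6}$$

*Conclusion.* By (4)–(6),
$$\|A_k'\|_2\le\beta+o(1),\qquad\Big\|K^{-1/2}\sum_kv_kA_k'\Big\|^2=\Big\|\frac{\sigma^2}K\sum_kA_k'^*A_k'\Big\|\le3\sigma^2\beta^2+o(1).$$
So every number above $\sqrt3\,\sigma(1-\theta)$ is attainable. Moreover,
$$\sqrt3\,\sigma(1-\theta)=\sqrt3\,\sigma\,\frac{s+e^2}{\sigma^2+e^2}\le\sqrt3\,s+\frac{\sqrt3}2\,e .$$
The infimum of the attainable values is therefore at most $\sqrt3s/(1-\sqrt3/2)<13s$. Run the construction once more with $e=13s$. Then $1-\theta\le s+169s^2<2s$, so $\|A_k'\|_2\le2s$ for large $J$ and all large $K$. ∎

Fix such a $K\ge10$ and such a representative. By symmetry, and by testing on $v=0$ with all $a_j$ equal, the part of $A_k$ containing no $v$ is $\tau a_k+(1-\tau)\bar a$ for some $\tau$. Its squared norm is at least $\tau^2(1-1/K)$, so $|\tau|\le3s$. Define
$$Q_k=\frac{(a_k-\bar a)-(A_k-\bar A)}{1-\tau}\equiv0,$$
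and let $Q_k^{(j)}$ be its part of degree $j$ in $v$. Then
$$Q_k^{(0)}=a_k-\bar a,\qquad Q_k^{(1)}(1,\dots,1;v)=-\sqrt K\,(v_k-\bar v).\tag{7}$$
The second identity is the order $x^2$ of $Q_k=0$ at the admissible scalars $a_k=x/(1-\sqrt Kxv_k)$.

By symmetry and $\sum_kQ_k=0$, the Gram matrix of the $Q_k$ is $g\,(I-\mathbf 1\mathbf 1^\top/K)$, where
$$g=\frac{\|Q_1\|_2^2}{1-1/K}\le1+\frac{4s^2}{(1-\tau)^2(1-1/K)}\le1+5s^2.\tag{8}$$

### B.2 Eliminating the letters $v_k$

Take new letters $w_{bk},w'_{bk}$ of weight $1$, and write $w_b=(w_{bk})_k$ and $w'_b=(w'_{bk})_k$. For $\mu\ge0$ define
$$\mathcal T_k(w,w',v)=v_k-\bar v+\frac1{\sqrt{tB}}\sum_bQ_k(\sqrt\rho+w_b;\ v+\mu w_b'),$$
$$\mathcal A_{bk}(w,w',v)=A_k(\sqrt\rho+w_b;\ v+\mu w_b')-\sqrt\rho .$$
Since $\sqrt{tB}=B\rho\sqrt K$, (7) shows that
$$\mathcal T_k\text{ has no constant term and no monomial consisting of a single }v_j.\tag{9}$$
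For a $K$-tuple of operators, put $\|v\|_{\rm row}=\|\sum_kv_kv_k^*\|^{1/2}$.

**Lemma B.2.** *If $\rho\le\rho_0(s,K)$ and $t\ge1-s/2$, there are $\lambda>1$ and $\mu>0$ with the following property. For every tuple $v$ of polynomials in $(w,w')$ without constant term and with $\|v\|_{\rm row}\le\sigma$,*
$$\|\mathcal T(\lambda w,\lambda w',v)\|_{\rm row}\le\sigma,\qquad\|\mathcal A_{bk}(\lambda w,\lambda w',v)\|_2^2\le5s^2 .$$

*Proof.* We show that at $\lambda=1$, $\mu=0$,
$$\|\mathcal T\|_{\rm row}\le\sqrt{g/t}+O(\sqrt\rho),\qquad\|\mathcal A_{bk}\|_2\le2s+O(\sqrt\rho),\tag{10}$$
with constants depending only on the representative. By (8), $g/t\le(1+5s^2)/(1-s/2)<\sigma^2$. So for small $\rho$ both conclusions hold with slack. For fixed $B$ and $\rho$, both expressions are continuous in $(\lambda,\mu)$ uniformly in $v$, which gives the lemma.

Expand every factor $\sqrt\rho+w_{bj}$ in $\mathcal T_k$. There are three kinds of terms.

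1. The terms with no $w$ sum to $v_k-\bar v+K^{-1/2}\sum_j\rho^{(j-1)/2}Q_k^{(j)}(1;v)$. By (7) this is $O(\sqrt\rho)$.
2. The terms with at least one $w$ and at least one $\sqrt\rho$ form a bounded number of expressions $O(\sqrt{\rho/B})\,M(v)\sum_bw_{bj}X_b$. Here $M$ is a monomial and $\|X_b\|=O(1)$. By (W1) they are $O(\sqrt\rho)$.
3. The rest is $H_k=(tB)^{-1/2}\sum_bQ_k(w_b;v)$.

Similarly, $\mathcal A_{bk}=A_k(w_b;v)+O(\sqrt\rho)$.

To bound these main terms, we may assume $v_k^*v_j=\sigma^2\delta_{kj}$ by the following dilation [16]. Let $\mathcal F$ be the word space and view $v$ as a map $\mathcal F^K\to\mathcal F$. Choose an isometry $\mathcal J:\mathcal F^{2K}\to\mathcal F$. On $\mathcal F\oplus\mathcal F$, replace $w$ by $w\oplus w$, and replace the row $v$ by
$$(f,f')\longmapsto\Big(vf,\ \mathcal J\big((\sigma^2-v^*v)^{1/2}f,\ \sigma f'\big)\Big),\qquad f,f'\in\mathcal F^K.$$
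This is $\sigma$ times an isometry. All the new operators are block lower triangular. So any polynomial in the old operators is a corner of the same polynomial in the new ones, and norms can only increase. The adjoints of the new $v_k$ still annihilate the empty word in the first summand.

Now evaluate two alternating words $\gamma,\gamma'$ at $(w_b;v)$.

- If $\gamma=\gamma'$, then $\gamma^*\gamma'$ is the squared weight of $\gamma$.
- If neither is a prefix of the other, it is zero, since the first mismatch is between two $w$'s or two $v$'s.
- If $\gamma$ is a proper prefix of $\gamma'$, it has the form $v_iw_{bj}X_b$ with $\|X_b\|=O(1)$. This has zero expectation at the empty word, and by (W1) its average over $b$ is $O(B^{-1/2})$. The remaining case is the adjoint.

It follows that $\|A_k(w_b;v)\|_2\le\|A_k\|_2\le2s$. Terms with different $b$ have orthogonal ranges, so also
$$t\,H_k^*H_j=\langle Q_k,Q_j\rangle I+O(B^{-1/2}).$$
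Since $B^{-1/2}=O(\rho)$, this proves (10). ∎

Define polynomials in $(w,w')$ by $v^{(0)}=0$ and $v^{(j+1)}=\mathcal T(w,w',v^{(j)})$. By (9) they have no constant term. By Lemma B.2 and induction, $\|v^{(j)}(\lambda w,\lambda w')\|_{\rm row}\le\sigma$ for all $j$.

Fix a degree $D$ and a layer $(b,k)$. Let $F=\sum_{j\le D}F_j$ be the part of $\mathcal A_{bk}(w,w',v^{(D)})$ of degree at most $D$, split into homogeneous parts. Lemma B.2 gives
$$\sum_{j\le D}\lambda^{2j}\|F_j\|_2^2\le5s^2.\tag{11}$$

### B.3 The dual certificate

To each of the $2L$ letters attach $r$ random matrices, indexed by $i\in[r]$.

- For $w_\ell$, let $\Omega_{w_\ell,i}=\sqrt\rho\,(\mathbf w\mathbf w^\top-I)$, where $\mathbf w$ is column $i$ of $W_\ell$. Their average is $S_\ell-\sqrt\rho I$.
- For $w'_\ell$, let the $\Omega_{w'_\ell,i}$ be independent copies of $\sqrt r\,\mathrm{GOE}(d)$, and realize $Z_\ell$ as their average.

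All these matrices are independent and centered. Each has $r$ times the covariance of GOE$(d)$. For a word $\gamma=\gamma_1\cdots\gamma_j$ with $j\le r$, put
$$U_\gamma=\frac1{r(r-1)\cdots(r-j+1)}\sum_{i_1,\dots,i_j\text{ distinct}}\Omega_{\gamma_1,i_1}\cdots\Omega_{\gamma_j,i_j},$$
and extend linearly to polynomials. Set $\kappa=\mu\rho\sqrt K$.

**Lemma B.3.** *If $D\le r$, every entry of $U_F-(S_{bk}-\sqrt\rho I)$ is orthogonal to all polynomials of degree at most $D$ in the data.*

*Proof.* Let $\xi=(p_b,q_k,\zeta_{bk})_{b,k}$ be a small tuple of symmetric matrices. Tilt the joint law by $e^{\Lambda(\xi)}$, where
$$\Lambda(\xi)=\frac12\sum_{b,k}\operatorname{Tr}\big[(p_b+\sqrt{K\rho}\,q_k)W_{bk}W_{bk}^\top\big]+\frac d2\sum_\ell\operatorname{Tr}[\zeta_\ell V_\ell].$$
As $\xi$ varies, $\Lambda(\xi)$ runs over all small linear forms in the data.

Under the tilt the $\Omega$'s remain independent, and $\Omega_{w'_\ell,i}$ has mean $\zeta_\ell$. The columns of $W_{bk}$ are centered Gaussian with covariance $(I-f_{bk})^{-1}$, where $f_{bk}=p_b+\sqrt{K\rho}\,(q_k+\mu\zeta_{bk})$. So $\Omega_{w_\ell,i}$ has mean
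$$\omega_\ell=\sqrt\rho\,(I-f_\ell)^{-1}-\sqrt\rho\,I=O(|\xi|),$$
and $U_F$ has mean $F(\omega,\zeta)$.

Put $v^\circ_k=q_k-\bar q$. By the resolvent identity, $(\sqrt\rho+\omega_b;\ v^\circ+\mu\zeta_b)$ is admissible for each $b$. Therefore
$$\mathcal T(\omega,\zeta,v^\circ)=v^\circ,\qquad\mathcal A_{bk}(\omega,\zeta,v^\circ)=\omega_{bk}.$$
By (9), $\mathcal T(\omega,\zeta,\cdot)$ has Lipschitz constant $O(|\xi|)$ on tuples of size $O(|\xi|)$. Induction gives $v^{(j)}(\omega,\zeta)=v^\circ+O(|\xi|^{j+1})$. Hence $F(\omega,\zeta)=\omega_{bk}+O(|\xi|^{D+1})$, that is,
$$\mathbb E\big[(U_F-S_{bk}+\sqrt\rho I)\,e^{\Lambda(\xi)}\big]=O(|\xi|^{D+1}).$$
Here $d$ is fixed and the left side is analytic near $0$. Its derivatives of order at most $D$ vanish at $0$, which is the claim. ∎

**Lemma B.4.** *If $G$ is a homogeneous polynomial of degree $j<r$, then*
$$\frac1d\,\mathbb E\|U_G\|_F^2\le\Big(\frac{1+2j/d}{1-j/r}\Big)^j\|G\|_2^2 .$$
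*Moreover, the $U_G$ of different degrees are orthogonal.*

*Proof.* A product of two summands has mean zero unless they use the same set of pairs (letter, index). This gives the orthogonality. For $j\ge1$ it also gives
$$\frac1d\,\mathbb E\|U_G\|_F^2=\frac{r^j}{r(r-1)\cdots(r-j+1)}\sum_{\pi\in\mathfrak S_j}m(\pi)\sum_\gamma G_\gamma G_{\gamma\circ\pi},$$
where $m(\pi)=d^{-1}\mathbb E\operatorname{Tr}(\Xi_1\cdots\Xi_j\,\Xi_{\pi(j)}\cdots\Xi_{\pi(1)})\ge0$. The prefactor is at most $(1-j/r)^{-j}$. The inner sum is at most $\|G\|_2^2$ by Cauchy–Schwarz. It remains to bound $\sum_\pi m(\pi)$.

Give each of the $2j$ factors a left and a right index slot, and join neighbouring slots as in the trace. By Wick's formula, $d^{j+1}\sum_\pi m(\pi)$ is the sum of $d^{\#\text{loops}}$ over all gluings. A gluing matches the first $j$ factors with the last $j$, each pair in one of two orientations.

Glue the first $j$ factors in order. At a step $i<j$ there are at most $2j$ choices. The right slot of factor $i$ is joined to factor $i+1$, which is still unglued, so no loop closes through it. A loop closes only if the left slot is glued to the other end of its own strand, and at most one choice does this. The step therefore contributes at most $d+2j$. The last step has two choices and two open strands, and contributes at most $d^2+d$. Hence $\sum_\pi m(\pi)\le(1+2j/d)^j$. ∎

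*Proof of Theorem 3.1.* Choose $0<c<\rho$ with $(1+2c)/(1-c/\rho)\le\lambda^2$, and let $D\le cd$. By (11) and Lemma B.4, $d^{-1}\mathbb E\|U_F\|_F^2\le5s^2$. By Lemma B.3, $U_F$ and $S_{bk}-\sqrt\rho I$ have the same projection onto estimators of degree at most $D$. So this projection has normalized squared norm at most $5s^2$. By Pythagoras, the error on every layer is at least $1+1/d-5s^2$. ∎

## C Proof of the upper bound

Put $m=Kr$ and $N=Bm$. Let $X_b=(W_{b1},\dots,W_{bK})$ and $X=(X_1,\dots,X_B)\in\mathbb R^{d\times N}$. Note that
$$BKr^2=td^2,\qquad d/N=\rho/t\le2\rho .$$
For small $\rho$, the event $\mathcal C=\{\|X\|\le2\sqrt N\}$ has probability tending to $1$.

Let $E_k$ project $\mathbb R^m$ onto its $k$-th block of $r$ coordinates. For $O=\bigoplus_bO_b\in O(m)^B$, the weights $XO$ have the same row sums as $X$. Define
$$M_k(O)=\bigoplus_b\big(O_bE_kO_b^\top-E_k\big),\qquad\Gamma_{kj}(O)=\frac{\operatorname{Tr}M_kM_j}N,\qquad\mathcal R(O)^2=\frac1{Nd^2}\sum_k\|XM_kX^\top\|_F^2 .$$
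Each $M_k$ is traceless with $\|M_k\|\le1$, and $\operatorname{Tr}\Gamma\le2$. Here $\operatorname{Tr}\Gamma$ measures how far the table moves, and $\mathcal R$ how far the column sums move.

**Proposition C.1.** *Given $K\ge3$, $t_0<1$ and $\varepsilon'>0$, there is $\delta>0$ such that the following holds for all small enough $\rho$ and $1/2\le t\le t_0$. With probability tending to $1$, every $O$ with $\mathcal R(O)\le\delta$ has $\operatorname{Tr}\Gamma(O)<\varepsilon'$.*

We need four lemmas. Until the proposition is proved, constants $C$ do not depend on $\delta,\rho,B,d$.

### C.1 Estimates on the weights

**Lemma C.2.** *With probability tending to $1$, $\|XMX^\top\|_F\le C_Kd\sqrt N\,\|M\|$ for all traceless symmetric $M$ that are block diagonal with $B$ blocks of size $m$.*

*Proof.* For fixed $\|M\|\le1$ we have $\mathbb E\|XMX^\top\|_F^2=(d^2+d)\|M\|_F^2\le2d^2N$. The function $\|XMX^\top\|_F$ is $4\sqrt N$-Lipschitz on $\mathcal C$. The space of such $M$ has dimension at most $Bm^2\le Kd^2$, so its unit ball has a $\frac12$-net of size at most $5^{Kd^2}$. Apply (F1) with $u=2\sqrt Kd$ and take a union bound, noting that $\log5<2$. ∎

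**Lemma C.3.** *Fix $\delta>0$. For $\rho$ small in terms of $K$ and $\delta$, all large $d$, and every fixed $O$,*
$$\mathbb P\big(\mathcal C,\ \mathcal R(O)\le\delta\big)\le e^{Kd^2}\det(I+\Gamma/\delta^2)^{-d^2/4}.$$

*Proof.* Let $x_1,\dots,x_d$ be the rows of $X$. Let $G$ be the $Kd\times Kd$ Gram matrix of the vectors $M_kx_j/\sqrt N$. Then $\mathbb EG=I_d\otimes\Gamma$, and each entry has variance at most $2/N$. On $\mathcal C$, the map $X\mapsto G$ is $4K/\sqrt N$-Lipschitz in Frobenius norm. By (F1),
$$\mathbb P\Big(\mathcal C,\ \|G-\mathbb EG\|_F>(3+4u)Kd/\sqrt N\Big)\le e^{-u^2d^2/2}.$$
Choose $u^2=K\log(1+2/\delta^2)$, so that the right side is at most $\det(I+\Gamma/\delta^2)^{-d^2/4}$. For small $\rho$ the threshold is at most $\delta^2\sqrt d$. We may therefore restrict to the event $\|G-\mathbb EG\|_F\le\delta^2\sqrt d$.

Let $G_i$ be the submatrix of $G$ with $j<i$. Given $x_1,\dots,x_{i-1}$, the vector $z_i=(x_i^\top M_kx_j/\sqrt N)_{j<i,\,k}$ has law $\mathcal N(0,G_i)$. Hence
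$$\mathcal Z=\prod_{i=2}^d\det(I+G_i/\delta^2)^{1/2}\,e^{-|z_i|^2/(2\delta^2)}$$
has mean $1$. If $\mathcal R(O)\le\delta$, then $\sum_i|z_i|^2\le\delta^2d^2/2$.

The function $\log\det(I+\cdot/\delta^2)$ is $\delta^{-2}$-Lipschitz in trace norm on positive semidefinite matrices. On our event this gives
$$\log\det(I+G_i/\delta^2)\ge(i-1)\log\det(I+\Gamma/\delta^2)-\sqrt Kd .$$
So $\mathcal Z\ge e^{-(1/4+\sqrt K/2)d^2}\det(I+\Gamma/\delta^2)^{d(d-1)/4}$. Markov's inequality finishes the proof, since replacing $d(d-1)$ by $d^2$ costs only $e^{O_{K,\delta}(d)}$. ∎

### C.2 Estimates on the orthogonal group

Let $dO$ be Haar probability measure on $O(m)^B$. Let $\det'\Gamma$ be the product of the $K-1$ largest eigenvalues of $\Gamma$.

**Lemma C.4.** *For $0<\vartheta<1$, $\ \int(\det'\Gamma)^{-\vartheta td^2/4}\,dO\le e^{Cd^2}$ with $C=C(K,\vartheta)$.*

*Proof.* Let $p_{b,jk}=\|E_jO_bE_k\|_F^2/m$. Since $\sum_kM_k=0$, $\Gamma$ is a graph Laplacian. By the arithmetic–geometric mean inequality, its edge weights satisfy
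$$c_{jk}=\frac1B\sum_b(p_{b,jk}+p_{b,kj})\ge\prod_b(p_{b,jk}\,p_{b,kj})^{1/(2B)}.$$
In the matrix-tree theorem keep only the $K$ stars. Each edge lies in two of them, so the same inequality gives
$$\det{}'\Gamma\ge\prod_{j<k}c_{jk}^{2/K}\ge\prod_b\prod_{j\ne k}p_{b,jk}^{1/(KB)}.$$
The $p_{b,jk}$ are unchanged by flipping a column of $O_b$, so (F3) applies. Using $td^2=BKr^2$, the integral is at most
$$\Big(\mathbb E\prod_k\prod_{j\ne k}p_{1,jk}^{-\vartheta r^2/4}\Big)^B\le\Big(\mathbb E\prod_{j\ne1}p_{1,j1}^{-\vartheta r^2/2}\Big)^{BK/2}.$$

Realize the first $r$ columns of $O_1$ as $G(G^\top G)^{-1/2}$, with $G\in\mathbb R^{m\times r}$ standard Gaussian. This frame is independent of the event $\|G\|\le4\sqrt m$, which has probability at least $1/2$. On that event, $p_{1,j1}\ge\|E_jG\|_F^2/(16K^2r^2)$. The numerators are independent $\chi^2_{r^2}$ variables, and by Stirling's formula
$$\mathbb E(\chi^2_a/a)^{-\vartheta a/2}=(a/2)^{\vartheta a/2}\,\frac{\Gamma_{\rm Euler}((1-\vartheta)a/2)}{\Gamma_{\rm Euler}(a/2)}\le e^{C_\vartheta a}.$$
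The last expectation in the previous display is thus at most $e^{Cr^2}$, and $BKr^2\le d^2$. ∎

**Lemma C.5.** *For $\delta\le1$, the set $\mathcal N=\{O:\max_k\|M_k(O)\|\le\delta\}$ has measure at least $e^{-C_Kd^2}\delta^{t(K-1)d^2/2}$.*

*Proof.* Let $G$ be an $r\times r$ standard Gaussian matrix, $\|A\|\le1$ and $0<u\le1$. On the operator-norm ball of radius $u$ about $A$, the density of $G/\sqrt r$ is at least $e^{-2r^2}$ times its maximum. This ball has $(u/3)^{r^2}$ times the volume of the centered ball of radius $3$, which has probability at least $1/3$. So $\mathbb P(\|G/\sqrt r-A\|\le u)\ge(u/C)^{r^2}$.

Generate $O_b$ by Gram–Schmidt from an $m\times m$ Gaussian matrix $G$. Require block $(j,k)$ of $G/\sqrt r-I$ to have norm at most $1/(2K)$ for $j\le k$, and at most $\delta/(4K)$ for $j>k$. This has probability at least $e^{-C_Kr^2}\delta^{\binom K2r^2}$.

On this event, the span of the first $kr$ columns is the graph of a map of norm at most $\delta/2$ over the first $kr$ coordinates. Its projection is therefore within $\delta/2$ of $E_1+\dots+E_k$. Taking differences gives $\|O_bE_kO_b^\top-E_k\|\le\delta$. Finally, $B\binom K2r^2=t(K-1)d^2/2$. ∎

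### C.3 Stable recovery

*Proof of Proposition C.1.* Work on $\mathcal C$ and the event of Lemma C.2. Suppose some $O$ has $\mathcal R(O)\le\delta$ and $\operatorname{Tr}\Gamma(O)\ge\varepsilon'$. For $O'\in\mathcal N$,
$$M_k(OO')=M_k(O)+OM_k(O')O^\top .$$
So, if $\delta$ is small, all of $O\mathcal N$ satisfies $\mathcal R\le\delta':=C'_K\delta$ and $\operatorname{Tr}\Gamma\ge\varepsilon'/4$. By Markov's inequality and Lemmas C.3 and C.5, the probability of this is at most
$$e^{Cd^2}\delta^{-t(K-1)d^2/2}\int_{\operatorname{Tr}\Gamma\ge\varepsilon'/4}\det(I+\Gamma/\delta'^2)^{-d^2/4}\,dO.$$

The determinant is at least $\det'\Gamma/\delta'^{2(K-1)}$, and also at least $\varepsilon'/(4\delta'^2)$. Combine these bounds with weights $\vartheta t$ and $1-\vartheta t$, where $1-\vartheta=(1-t_0)/(2K)$. By Lemma C.4, the probability is at most $(e^C\delta^{a/2})^{d^2}$, with
$$a=1-\vartheta t-(1-\vartheta)\,t\,(K-1)\ge\frac{1-t_0}2 .$$
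Here $C$ depends only on $K,t_0,\varepsilon'$. Choose $\delta$ so that $e^C\delta^{(1-t_0)/4}<1$. Then choose $\rho$ small enough for Lemma C.3 at level $\delta'$. ∎

*Proof of Theorem 3.2.* Apply Proposition C.1 with $\varepsilon'=\varepsilon/16$, and also require $K\rho\le1/4$. Implicit constants may now depend on $B,K,\rho$.

Let $X'$ be a sample from the posterior, with table $S'$. The Bayes error equals $\frac12\mathcal E(S')$. The estimate of $\Pi S$ is equally accurate for $\Pi S'$. By Markov's inequality, outside an event of probability $O(\sqrt\nu)+o(1)$, the following all hold:

- every margin of $S-S'$ has Frobenius norm at most $\nu^{1/4}\sqrt d$;
- $\|X_b\|,\|X_b'\|\le2\sqrt d$ for all $b$;
- $X$ satisfies the conclusion of Proposition C.1.

Put $A=X_bX_b^\top$ and $A'=X_b'X_b'^\top$. By polar decomposition and (F4),
$$\min_{O_b}\|X_b'-X_bO_b\|_F^2=\operatorname{Tr}(A+A')-2\|A^{1/2}A'^{1/2}\|_1\le\|A-A'\|_1\le\nu^{1/4}d^2.$$
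Let $O$ collect the minimizers, and let $S''$ be the table of $XO$. Then $\|S_\ell''-S_\ell'\|_F=O(\nu^{1/8}\sqrt d)$, so
$$\mathcal R(O)^2=\frac1{Ld}\sum_k\Big\|\sum_b(S''_{bk}-S_{bk})\Big\|_F^2=O(\nu^{1/4}).$$
For small $\nu$ this is at most $\delta^2$, and therefore $\operatorname{Tr}\Gamma(O)<\varepsilon'$. Hence
$$\frac1{Ld}\sum_\ell\|S_\ell''-S_\ell\|_F^2\le\frac{\max_b\|X_b\|^4}{d^2}\operatorname{Tr}\Gamma(O)\le\varepsilon .$$
By Cauchy–Schwarz and bounded moments, the exceptional event contributes $O(\nu^{1/4})+o(1)$. The Bayes error is thus at most $\varepsilon/2+O(\nu^{1/8})+o(1)$. Take $\nu$ small. ∎

## D Proofs of the corollaries

*Proof of Corollary 3.3.* Choose $0<s\le1/200$ with $5s^2\le\varepsilon$. Take $K\ge\max(K_0(s),3)$ and $t_0=1-s/4$. Take $\rho$ small enough for both theorems, with $K\rho^2\le s/4$. Some integer $B$ then gives $t\in[1-s/2,\,1-s/4]$.

The estimate $\Pi Y$ of $\Pi S$ has error at most $2\eta^2$. So Theorem 3.2 applies for small $\eta$.

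For the lower bound we allow $\Delta=\beta\Delta_\eta$ with any fixed $\beta>0$. If $\eta^2\le\beta\kappa^2$, then jointly with $S$ the observation $Y$ has the law of
$$\Pi\big(S+\sqrt\beta\,\eta\,\Xi\big)+(I-\Pi)\Big(V/\kappa+\sqrt{\beta\eta^{-2}-\kappa^{-2}}\;\Xi\Big).$$
Given $\Xi$, this is an affine function of the data of Theorem 3.1. Affine substitutions do not raise the degree. ∎

*Proof of Corollary 4.1.* Let $z=(\mathbf x_1\mathbf x_2^\top+\mathbf x_2\mathbf x_1^\top)/2$, so that $h^{(\ell)}=\langle z,S_\ell\rangle/\sqrt d$.

(a) The matrix $z$ lies in any given proper subspace of the symmetric matrices with probability zero. So $d(d+1)/2$ samples determine the margins almost surely, and Theorem 3.2 applies. Given the tokens, all labels are linear in the margins, so Theorem 3.1 applies for every $n$.

(b) The vector $z$ is centered and isotropic in the space of symmetric matrices, with fourth moments at most $9$. With probability tending to $1$, $\|z\|_F^2\le2d^2$ for all samples. By (F5), for $\alpha$ above an absolute constant, the sample covariance lies between $I/2$ and $2I$ with probability tending to $1$. Condition on such tokens.

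The least-squares estimate of $S$ equals $S$ plus independent Gaussian noise. The covariance of this noise lies between $1/(8\alpha)$ and $1/\alpha$ times that of $\Delta_\eta^{1/2}\Xi$. The residuals are independent of both $S$ and this noise. This has two consequences.

1. The margins can be estimated with error at most $2\eta^2/\alpha+o(1)$, using the estimate $0$ for exceptional tokens. By Theorem 3.2, the Bayes estimation error is at most $\varepsilon+o(1)$.
2. The labels are an affine function of independent randomness and of the observation (1) with $\Delta=\Delta_\eta/(8\alpha)$. By the previous proof, estimators of degree at most $cd$ have error at least $1-\varepsilon-o(1)$.

Finally, the predictor $\langle z_{\rm new},\hat S_\ell\rangle/\sqrt d$ has excess test error exactly $\mathcal E(\hat S)$. Conversely, given any predictor $\hat y$ of finite error, set $\hat S_\ell=\sqrt d\,\mathbb E_{\rm new}[\hat y_\ell\,z_{\rm new}]$. Its degree in the labels is at most that of $\hat y$. By Bessel's inequality, $\mathcal E(\hat S)$ is at most the excess test error of $\hat y$. ∎
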